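# Distributed Quantum Compression Is Far from Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is saved when senders who cannot communicate compress two independent quantum sources together. For $m\ge3$ senders we construct a source, of dimension growing with $m$, whose optimal rate sum drops by a factor $\Omega(m/\log m)$ when it is compressed along with EPR pairs shared by two of the senders. The EPR pairs alone cost nothing. Consequently, every nonnegative superadditive lower bound on the rate sum is too small by this factor on some source. The squashed entanglement bound is too small by a factor $\Omega(m)$. For two senders we give a pair of sources for each of which the fully quantum Slepian-Wolf protocol is exactly optimal, yet whose joint cost tends to $5/6$ of their total separate cost as the dimension grows. In particular, quantum mutual independence can be superactivated.

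## I. Introduction

Independent classical sources might as well be compressed separately. The Slepian-Wolf region [1] is described by conditional entropies, which add over independent sources. The same holds for quantum sources when classical communication is free [2].

Less is known when the senders may transmit only qubits and must preserve all entanglement with a reference system. Following Ahn, Doherty, Hayden and Winter [3], two senders were treated in [4] by means of the fully quantum Slepian-Wolf (FQSW) protocol. Avis, Hayden and Savov [5] extended this to $m$ senders. Their inner and outer bounds on the rate sum differ by the multiparty squashed entanglement [5, 6]. They asked whether the gap can be closed, and whether the exact correction to the FQSW rates is an entanglement measure. Horodecki, Oppenheim and Winter [7] showed that, when each sender shares entanglement with the receiver, the correction is a multi-letter quantity called the mutual independence. Brandão and Oppenheim [8] proved that mutual independence acquires an additive single-letter formula if a symmetric side channel is supplied.

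Both bounds of [5] are additive. In this paper we show that no additive bound can come close to the truth. There is an $m$-sender source whose rate sum falls by a factor $\Omega(m/\log m)$ when a source of cost zero is placed beside it. With only two senders, the correction term can vanish on two sources and be arbitrarily large on their product. Our protocols are exact and act on one copy. Our lower bounds are asymptotic, and hold even with unlimited entanglement between each sender and the receiver.

Superactivation is familiar from entanglement distillation [9] and channel capacities [10], and strict subadditivity was recently found for entanglement-assisted computation of linear functions [11]. We know of no published violation of additivity for the compression problem of [4, 5].

The $m$-sender construction builds on the Boolean hidden matching problem [12]. This has a short simultaneous-message protocol with entanglement, due to Buhrman (see [12, 13]). Arunachalam and Girish [14] proved that unentangled quantum messages must be exponentially longer. Such a separation does not by itself bound a compression rate, because the parties who purify the inputs can also speak. We therefore spread the purification over $m-2$ senders in such a way that a bounded amount of their help is nearly useless unless *every one* of them pays.

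The paper is organized as follows. Section II describes the problem and the sources, and states the results. Section III gives the protocols. Sections IV and V develop two tools, concerning hidden matchings and random phases, which are used in Section VI to prove the outer bounds.

**Notation:** All systems are finite dimensional and logarithms are binary. We write $H$, $I$ and $D$ for the von Neumann entropy, mutual information and relative entropy, and $\|\cdot\|_p$ for the Schatten norm. For a bit $a$, let $\bar a=1-a$. For a string $k\in\mathbb F_2^t$, let $Z^k$ be the corresponding tensor product of Pauli $Z$ operators. Subsets are identified with their indicator vectors over $\mathbb F_2$.

## II. Distributed Compression of Independent Sources

A *source* is a pure state $|\varphi\rangle^{A_1\cdots A_mR}$. Sender $i$, called Alice $i$, holds $A_i$, and nobody acts on the reference $R$. Given $n$ copies, each Alice applies a quantum operation to her share and sends the output, of dimension at most $2^{nQ_i}$, to Charlie. He applies a decoding operation whose output replaces $A_1^n\cdots A_m^n$.

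**Definition II.1.** The tuple $(Q_1,\dots,Q_m)$ is *achievable* if the fidelity of the final state with $|\varphi\rangle^{\otimes n}$ can be made to tend to $1$. The *rate region* is the closure of the set of achievable tuples, and $S(\varphi)$ is the minimum of $\sum_iQ_i$ over this region.

This is the model of [5]. In the *assisted* model of [7], each Alice also shares a pure entangled state with Charlie, independently of the other senders. Our two theorems hold in both models.

In a product source $\varphi\otimes\varphi'$, Alice $i$ holds $A_iA_i'$ and the reference is $RR'$. Separate compression gives $S(\varphi\otimes\varphi')\le S(\varphi)+S(\varphi')$. A source with trivial reference has $S=0$, since Charlie can prepare it himself.

### A. The known bounds

Define the FQSW rate sum and the *correction term* by
$$F(\varphi)=\frac12\Big[\sum_{i=1}^mH(A_i)+H(R)\Big],\qquad \Gamma(\varphi)=F(\varphi)-S(\varphi).$$
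It is shown in [5] that
$$F(\varphi)-E_{\rm sq}(\varphi)\le S(\varphi)\le F(\varphi).\tag{1}$$
Here $E_{\rm sq}=\frac12\inf\big[\sum_iH(A_i|E)-H(A_1\cdots A_m|E)\big]$, with the infimum over extensions of the senders' state to a system $E$. For two senders, the region achieved in [4, 5] is
$$Q_1\ge\tfrac12I(A_1;R),\qquad Q_2\ge\tfrac12I(A_2;R),\qquad Q_1+Q_2\ge F(\varphi).\tag{2}$$

**Remark.** The outer bound of [5] is also stated for proper subsets of the senders, where it can fail. For a three-party GHZ state with trivial reference it gives $Q_1+Q_2\ge\frac12$, although no communication is needed. The proof uses extensions generated from $R$, and for a proper subset these need not be all extensions. The inequality (1) is unaffected.

### B. The sources

**Two senders.** Let $d\ge5$ be coprime to $6$. With $a,b$ ranging over bits and all other variables over $\mathbb Z_d$, set
$$|\alpha\rangle=\frac1{\sqrt2\,d}\sum_{a,y}|a,y_a\rangle^{A_1}\,|y_0,y_1\rangle^{A_2}\,|\bar a,y_{\bar a}\rangle^{R},$$
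$$|\beta\rangle=\frac1{\sqrt2\,d^2}\sum_{b,x}|x_{00},x_{01},x_{10},x_{11}\rangle^{A_1'}\,|b,x_{0b},x_{1b}\rangle^{A_2'}\,|\bar b,x_{0\bar b},x_{1\bar b}\rangle^{R'}.$$
In each source, one sender has half of her system entangled with the other sender and half with the reference, and does not know which half is which. In $\alpha$ we have $H(A_1)=H(R)=\log d+1$ and $H(A_2)=2\log d$. The source $\beta$ is $\alpha$ with the senders exchanged and $d$ replaced by $d^2$. Hence
$$F(\alpha)=2\log d+1,\qquad F(\beta)=4\log d+1,\qquad I(A_1;A_2)_\alpha=2\log d.\tag{3}$$

**Many senders.** Fix $s\ge1$, and let $V=\mathbb F_2^s$ and $N=2^s$. Choose independently and uniformly a permutation $\pi$ of $V$, a function $y:\{0,1\}\times V\to\mathbb F_2$, and a bit $k$. Put
$$w(u)=y(0,u)+y(1,\pi u)+k\quad(u\in V),\qquad x=(\pi,w).\tag{4}$$
We call $(x,y)$ a *complete instance* with *key* $k$. Each of $x$ and $y$ is uniformly distributed.

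Let $\mu$ be the distribution obtained from a complete instance by doing one of three things, each with probability $1/3$: leaving it alone, replacing $x$ by a blank symbol $\perp$, or replacing $y$ by $\perp$. In the last two cases the key is redefined to be $0$. The key is then always a function of $(x,y)$.

Let $m\ge3$ and $t=\lceil24\log m\rceil$. Write $z=(\mathbf x,\mathbf y)$ for a list of $t$ instances, $k(z)\in\mathbb F_2^t$ for its keys, and $\mathcal Z$ for the support of the product distribution $\mu^t$. Let $|\Phi\rangle^{LR}$ consist of $t$ EPR pairs, and let $\zeta$ be a primitive $(m+1)$-th root of unity. For $\theta\in\Theta:=\mathbb Z_{m+1}^{\mathcal Z}$ define
$$|\psi_\theta\rangle^{A_1A_2R}=\sum_{z\in\mathcal Z}\sqrt{\mu^t(z)}\;\zeta^{\theta(z)}\,|\mathbf x\rangle|\mathbf y\rangle\;(Z^{k(z)}\otimes\mathbb 1)|\Phi\rangle^{LR},$$
where $A_1$ consists of $\mathbf x$ and $L$, and $A_2$ consists of $\mathbf y$. The source is
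$$|\varphi_{m,s}\rangle=\frac1{\sqrt{|\Theta|}}\sum_{\theta\in\Theta}|\psi_\theta\rangle^{A_1A_2R}\,|\theta\rangle^{A_3}\cdots|\theta\rangle^{A_m}.\tag{5}$$
It has $H(R)=t$. Its companion $\Psi$ consists of $t(s+1)$ EPR pairs shared by Alice 1 and Alice 2, with trivial reference. Thus $S(\Psi)=0$.

### C. Statement of Results

**Theorem II.1.** *There are absolute constants $c>0$ and $s_0$ such that the following holds for all $m\ge3$ and $s\ge s_0$, with $t=\lceil24\log m\rceil$.*

*(a) The tuple $\big(t(s+3),\,t(s+2),\,0,\dots,0\big)$ is achievable for $\varphi_{m,s}\otimes\Psi$.*

*(b) Every tuple in the rate region of $\varphi_{m,s}$ satisfies*
$$Q_1+Q_2\ge c\,t\,2^{s/3}\qquad\text{or}\qquad Q_3+\dots+Q_m\ge\frac{(m-2)\,t}{96}.$$

Call a function $B$ on sources *superadditive* if $B(\varphi\otimes\varphi')\ge B(\varphi)+B(\varphi')$. The lower bound in (1) is nonnegative and superadditive. So is $F-E$ for any subadditive entanglement measure $E\le F$.

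**Corollary II.2.** *For every $m\ge3$ there is an $s=O(\log m)$ such that $\varphi=\varphi_{m,s}$ has the following properties, with absolute implied constants.*

1. $S(\varphi\otimes\Psi)\le O\big(\frac{\log m}{m}\big)\,\big[S(\varphi)+S(\Psi)\big]$.
2. *Every superadditive $B$ with $0\le B\le S$ satisfies* $B(\varphi)\le O\big(\frac{\log m}{m}\big)\,S(\varphi)$.
3. $F(\varphi)-E_{\rm sq}(\varphi)\le\frac{192}{m-2}\,S(\varphi)$.

*Proof.* Take the least integer $s\ge s_0$ with $c\,2^{s/3}\ge m$. Theorem II.1 gives $S(\varphi)\ge(m-2)t/96$ and $S(\varphi\otimes\Psi)\le t(2s+5)$, which proves the first claim. The second follows from $B(\varphi)\le B(\varphi\otimes\Psi)\le S(\varphi\otimes\Psi)$.

For the third, every extension system $E$ arises from $R$ by a quantum operation. Thus $H(A_i|E)\ge H(A_i)-I(A_i;R)$, while $H(A_1\cdots A_m|E)\le H(R)$. It follows that
$$F-E_{\rm sq}\le H(R)+\tfrac12\sum_iI(A_i;R).$$
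For $i\ge2$, terms with different $z$ do not interfere in the marginal on $A_iR$, and $R$ is maximally mixed for each $z$. So $I(A_i;R)=0$ for $i\ge2$, and the right side is at most $2t$. ∎

The second theorem shows that additivity fails even among sources for which the inner bound is the whole truth.

**Theorem II.3.** *Let $d\ge5$ be coprime to $6$. The rate region of each of $\alpha$ and $\beta$ is exactly (2), so that*
$$S(\alpha)+S(\beta)=6\log d+2.$$
*Nevertheless,*
$$5\log d+2\le S(\alpha\otimes\beta)\le5\log d+4.$$

Thus $\Gamma(\alpha)=\Gamma(\beta)=0$, whereas $\Gamma(\alpha\otimes\beta)\ge\log d-2>0$. In the assisted model $\Gamma$ equals the mutual independence [7, Theorem 7], which is therefore superactivated.

The correction term is not an entanglement monotone either. If Alice 1 announces $a$, the senders can turn their part of $\alpha$ into a maximally entangled state of rank $d$, for which $\Gamma=\log d$. This last observation needs only $\Gamma(\alpha)=0$, which is implicit in [8].

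## III. Proof of the Achievable Rates

It suffices for Charlie to obtain an exact purification of the reference, since he can then produce the source by a local isometry.

**Proof of Theorem II.1(a).** Alice 1 and Alice 2 measure $\mathbf x$ and $\mathbf y$. This leaves $LR$ in the state $(Z^{k(z)}\otimes\mathbb 1)|\Phi\rangle$. Alice 1 sends $L$, and it remains to tell Charlie the keys.

For each instance, both senders use one bit to say whether their input is blank. If either is blank, the key is $0$. A sender whose input is not blank carries out her part of Buhrman's protocol on $s+1$ EPR pairs, whose basis states we label by $v\in\{0,1\}\times V$:

1. Alice 2 applies the phases $(-1)^{y(v)}$, measures in the Hadamard basis, and sends the outcome $g\in\mathbb F_2^{s+1}$. Alice 1 is left with a state proportional to $\sum_v(-1)^{y(v)+g\cdot v}|v\rangle$.
2. Alice 1 measures in the basis $\big(|0,u\rangle+(-1)^e|1,\pi u\rangle\big)/\sqrt2$, indexed by $u\in V$ and $e\in\mathbb F_2$. She sends $u+\pi u$ and $e+w(u)$.

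On a complete instance the outcome always satisfies $e=y(0,u)+y(1,\pi u)+g\cdot(1,u+\pi u)$. By (4), Charlie can compute
$$k=\big(e+w(u)\big)+g\cdot(1,u+\pi u).$$
He undoes $Z^{k(z)}$ and holds a purification of $R$. Apart from the $t$ qubits of $L$, each of the two senders has used $s+2$ qubits per instance. ∎

**Proof of the upper bound in Theorem II.3.** The senders make the following coherent changes of variables on one copy of $\alpha\otimes\beta$.

| | keeps | sends |
|---|---|---|
| Alice 1 | $y_a+x_{a0},\quad y_a+x_{a1}$ | $a,\quad y_a-x_{a0}-x_{a1},\quad x_{\bar a0},\quad x_{\bar a1}$ |
| Alice 2 | $y_0+x_{0b},\quad y_1+x_{1b}$ | $b,\quad y_0-x_{0b},\quad y_1-x_{1b}$ |

The determinants are $\pm3$ and $\pm4$, so both maps are unitary. Each Alice $i$ then prepares a qubit $c_i$ in the state $|+\rangle$, swaps her two kept registers controlled on $c_i$, and sends $c_i$ as well. (Hiding a position by shuffling is a standard device in private simultaneous messages [15].) The total cost is $5\log d+4$ qubits.

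Fix $a$ and $b$. Let $r=(y_{\bar a},x_{0\bar b},x_{1\bar b})$ be the variables held by the reference, and put
$$u=y_a+x_{ab},\qquad v=y_a+x_{a\bar b},\qquad w=y_{\bar a}+x_{\bar ab}.$$
Then $(r,u,v,w)$ is a system of coordinates on $\mathbb Z_d^6$. The kept registers are in the states $\mathrm{SWAP}^{\,b+c_1}|u,v\rangle$ and $\mathrm{SWAP}^{\,a+c_2}|u,w\rangle$. The five transmitted symbols are, in an order determined by $a$ and $b$,
$$(2v-u)-3x_{a\bar b},\qquad(2v-u)-2x_{a\bar b},\qquad w-y_{\bar a},\qquad2y_{\bar a}-w,\qquad x_{\bar a\bar b}.$$
They form an invertible linear function of $(r,\,2v-u,\,w)$. Controlled on $a$ and $b$, Charlie inverts this function, adds $b$ to $c_1$, and adds $a$ to $c_2$. The global state becomes proportional to
$$\Big(\sum_{a,b,r}|a,b,r\rangle\,|\bar a,\bar b,r\rangle^{RR'}\Big)\otimes\sum_{c_1,c_2,u,v,w}|c_1,c_2,2v-u,w\rangle\otimes\mathrm{SWAP}^{c_1}|u,v\rangle\otimes\mathrm{SWAP}^{c_2}|u,w\rangle.$$
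The first factor is a purification of $RR'$ in Charlie's hands. ∎

## IV. Hidden Matchings

In this section we show that unentangled messages leave a constant fraction of the keys unknown, unless they carry $\Omega(N^{1/3})$ bits of information per instance. The Fourier method is that of [14]. We need a version whose hypothesis concerns information rather than message length and whose conclusion is an entropy bound, so we give the proof.

For a matrix-valued function $f$ on $\mathbb F_2^\nu$, let $\hat f(T)=\mathbb E_v(-1)^{T\cdot v}f(v)$. We use two published results.

**Matrix hypercontractivity** [16, Theorem 1]. *For every matrix-valued $g$ on $\mathbb F_2^\nu$ and $1\le p\le2$,*
$$\sum_T(p-1)^{|T|}\|\hat g(T)\|_p^2\le\big(\mathbb E_v\|g(v)\|_p^p\big)^{2/p}.$$

**Substate theorem** [17]. *For every $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. For any states $\rho,\tau$ with $D(\rho\|\tau)<\infty$, there is a state $\rho'$ with $\|\rho-\rho'\|_1\le\epsilon$ and $\rho'\le2^{c_\epsilon(D(\rho\|\tau)+1)}\tau$.*

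**Lemma IV.1 (Fourier weights).** *Let $\tau$ be a state and $q\ge0$. Suppose that $0\le f(v)\le2^q\tau$ and $\operatorname{Tr}f(v)\le1$ for all $v$. Then for every set $T_0$ and every $0<\delta\le1$,*
$$\sum_T\delta^{|T+T_0|}\|\hat f(T)\|_1^2\le4^{\delta q}.$$

*Proof.* Work on the support of $\tau$. Put $p=1+\delta$, $\kappa=\delta/(2p)$ and $g(v)=\tau^{-\kappa}f(v)\tau^{-\kappa}$. Since $2\kappa+1/p=1$, Hölder's inequality gives $\|\hat f(T)\|_1\le\|\hat g(T)\|_p$.

We have $g(v)\le2^q\tau^{1/p}$, and the power $\delta$ is operator monotone, so $g(v)^\delta\le2^{\delta q}\tau^{2\kappa}$. Therefore
$$\operatorname{Tr}g(v)^p\le2^{\delta q}\operatorname{Tr}\big[g(v)\tau^{2\kappa}\big]\le2^{\delta q}.$$
Apply matrix hypercontractivity to $(-1)^{T_0\cdot v}g(v)$. ∎

**Lemma IV.2 (One instance).** *There are constants $\gamma>0$ and $s_0$ such that the following holds for $s\ge s_0$. Let $(X,Y)$ be a complete instance with key $K$, and let $D_1D_2$ be in the state $\rho_x\otimes\sigma_y$ when $(X,Y)=(x,y)$. If*
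$$I(D_1;X)+I(D_2;Y)\le\gamma N^{1/3},$$
*then $H(K|D_1D_2)\ge\frac12$.*

*Proof.* Let $\Delta=\mathbb E[(-1)^k\rho_x\otimes\sigma_y]$. The state of $KD_1D_2$ is at distance $\|\Delta\|_1$ from the product of a uniform bit with the state of $D_1D_2$. By the Alicki-Fannes inequality [18], there is an absolute constant $\epsilon>0$ such that it suffices to prove $\|\Delta\|_1\le5\epsilon$. Fix $\eta>0$ with $2\sum_{h\ge1}\eta^{h/2}\le\epsilon/2$, and put $q=\lfloor(\eta N/16)^{1/3}\rfloor$.

We first truncate the messages. Let $\bar\rho=\mathbb E_x\rho_x$, so that $I(D_1;X)=\mathbb E_xD(\rho_x\|\bar\rho)$. Outside a set of $x$ of probability at most $\epsilon$, we have $D(\rho_x\|\bar\rho)\le\gamma N^{1/3}/\epsilon$. If $\gamma$ is small enough and $N$ large enough, the substate theorem then gives a state $\rho'_x\le2^q\bar\rho$ within $\epsilon$ of $\rho_x$. Put $\rho'_x=0$ on the exceptional set. Define $\sigma'_y$ in the same way, and let $\Delta'=\mathbb E[(-1)^k\rho'_x\otimes\sigma'_y]$. Then $\|\Delta-\Delta'\|_1\le4\epsilon$.

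Let $\hat\rho_\pi(T)$ be the Fourier coefficients of $w\mapsto\rho'_{(\pi,w)}$. Let $\hat\sigma(T,T')$ be those of $y\mapsto\sigma'_y$, where $T,T'\subseteq V$ refer to the two halves of $y$. Substituting (4) and averaging over $y$ and $k$ gives
$$\Delta'=\mathbb E_\pi\sum_{|T|\text{ odd}}\hat\rho_\pi(T)\otimes\hat\sigma(T,\pi T).$$
Let $b_j$ be the trace norm of the part with $|T|=j$. The set $\pi T$ is a uniformly random $j$-set, so the Cauchy-Schwarz inequality yields
$$b_j^2\le\Big(\mathbb E_\pi\sum_{|T|=j}\|\hat\rho_\pi(T)\|_1^2\Big)\binom Nj^{-1}\sum_{|T|=|T'|=j}\|\hat\sigma(T,T')\|_1^2.$$
Put $h=\min(j,N-j)$, which is at least $1$ because $j$ is odd and $N$ is even. Apply Lemma IV.1 to both sums, with $T_0$ empty if $j\le N/2$ and the full set otherwise. For every $0<\delta\le1$ we obtain
$$b_j^2\le16^{\delta q}\,\delta^{-3h}\binom Nh^{-1}.$$
If $h\le q$, take $\delta=h/q$ and use $\binom Nh\ge(N/h)^h$ to get $b_j^2\le(16q^3/N)^h\le\eta^h$. If $h>q$, take $\delta=1$ and use $\binom Nh\ge\binom Nq$ to get $b_j^2\le(16q/N)^q\le\eta^q$. Hence
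$$\|\Delta'\|_1\le2\sum_{h\ge1}\eta^{h/2}+N\eta^{q/2},$$
which is at most $\epsilon$ for large $N$. ∎

To pass to many instances we condition on the earlier inputs of one sender and the later inputs of the other, as in [19]. This controls what a message reveals about one input *given* the other. The blanks in $\mu$ are there to remove that conditioning.

**Proposition IV.3 (Many instances).** *Let $s\ge s_0$, and let $(X_j,Y_j)$, $1\le j\le\ell$, be independent samples of $\mu$ with keys $K_j$. Given these, let $D_1D_2$ be in a state $\rho_{x^\ell}\otimes\sigma_{y^\ell}$. If*
$$I(D_1;X^\ell)+I(D_2;Y^\ell)\le\gamma N^{1/3}\ell/6,$$
*then $H(K^\ell|D_1D_2)\ge\ell/12$.*

*Proof.* Write $\tilde X_j=(X_j,K_j)$ and $\Lambda_j=(\tilde X_{<j},Y_{>j})$. The chain rule gives
$$
\begin{aligned}
I(D_1;X^\ell)&\ge I(D_1;\tilde X^\ell|Y^\ell)=\sum_jI(D_1;\tilde X_j|Y_j\Lambda_j),\\
I(D_2;Y^\ell)&\ge I(D_2;Y^\ell|\tilde X^\ell)=\sum_jI(D_2;Y_j|\tilde X_j\Lambda_j).
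\end{aligned}\tag{6}
$$
In the first line $Y_{<j}$ was dropped from the conditioning because, given $\tilde X_{<j}$, it is independent of $D_1\tilde X_{\ge j}Y_{\ge j}$. The second line is expanded in the reverse order, and $\tilde X_{>j}$ is dropped for the analogous reason.

Condition on $\Lambda_j=\lambda$. The variables $X_{>j}$, the variables $Y_{<j}$, and the $j$-th instance are now mutually independent, and the last still has distribution $\mu$. So, given also $(X_j,Y_j)=(x,y)$, the messages are in a product state $\rho_x^{j,\lambda}\otimes\sigma_y^{j,\lambda}$. Let $\chi(j,\lambda)$ be the sum of the Holevo informations of the two families $\rho^{j,\lambda}_x$ and $\sigma^{j,\lambda}_y$, for uniform nonblank $x$ and $y$.

With probability $1/3$ we have $Y_j=\perp$, and then $X_j$ is uniform and $K_j=0$. The same holds with the senders exchanged. Keeping only these events in (6) gives
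$$\frac13\sum_j\mathbb E_\lambda\,\chi(j,\lambda)\le\gamma N^{1/3}\ell/6.$$
By Markov's inequality, $\chi(j,\lambda)\le\gamma N^{1/3}$ with probability at least $1/2$ over uniform $j$ and random $\lambda$.

Let $G_j$ indicate whether the $j$-th instance is complete. Since $\Lambda_j$ contains $K_{<j}$,
$$H(K^\ell|D_1D_2)\ge\sum_jH(K_j|D_1D_2\Lambda_jG_j)\ge\ell\cdot\frac12\cdot\frac13\cdot\frac12.$$
The last step applies Lemma IV.2 when $\chi(j,\lambda)\le\gamma N^{1/3}$ and the instance is complete. All other terms are nonnegative because $K_j$ is classical. ∎

## V. Random Phases

Our second tool says that a short message about $\theta$ is only weakly correlated with $\psi_\theta$. The proof is a monogamy argument of the kind used for extendible states, for example in [20].

**Lemma V.1.** *Let $\theta_1,\dots,\theta_n$ be independent and uniform in $\Theta$. Given these, let $P$ be in the state $\psi_{\theta_1}\otimes\dots\otimes\psi_{\theta_n}$, and let $C$ be in any state depending on $\theta^n$. Then*
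$$I(C;P)\le\frac1mI(C;\theta^n)+n\log m.$$

*Proof.* Given $\theta^n$, prepare $m$ copies $P_1,\dots,P_m$ of $P$. Strong subadditivity gives $H(P_1\cdots P_m|C)\le\sum_jH(P_j|C)$, which rearranges to
$$m\,I(C;P)\le I(C;P_1\cdots P_m)+mH(P)-H(P_1\cdots P_m).\tag{7}$$
The first term on the right is at most $I(C;\theta^n)$ by data processing.

Write $|\psi_\theta\rangle=\sum_z\sqrt{\mu^t(z)}\,\zeta^{\theta(z)}|e_z\rangle$, where the $|e_z\rangle$ are orthonormal. Then $\mathbb E_\theta\psi_\theta$ is diagonal in these vectors, so $H(P)=nH(\mu^t)$.

In $\mathbb E_\theta\psi_\theta^{\otimes m}$, the entry between two sequences $(z_1,\dots,z_m)$ survives exactly when their multiplicities agree modulo $m+1$. This means that they form the same multiset. The state is therefore a mixture of orthogonal pure states, one for each multiset, weighted by the distribution of the multiset of $m$ samples from $\mu^t$. A multiset has at most $m!$ orderings, so
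$$H(P_1\cdots P_m)\ge n\big[mH(\mu^t)-\log m!\big].$$
Substitute this in (7) and use $\log m!\le m\log m$. ∎

## VI. Proof of the Outer Bounds

We work in the assisted model, which includes the unassisted one. Consider protocols of rates $Q_i$ whose fidelity tends to $1$. From now on, system labels refer to all $n$ copies.

Dilate the $i$-th encoder to an isometry with message $M_i$ and waste $W_i$. Let $B_i$ be Charlie's half of the state he shares with Alice $i$, and put $C_i=M_iB_i$. Let $U,U'$ be any systems not involved in this encoder or this shared state. Whatever the input state,
$$I(C_i;U|U')\le2nQ_i,\qquad I(A_i;U)-I(W_i;U)\le2nQ_i.\tag{8}$$
Indeed, $B_i$ is independent of $UU'$, so the first quantity equals $I(M_i;U|U'B_i)$. The second equals $I(M_i;U|W_i)$, because $I(A_i;U)=I(M_iW_i;U)$. Both are at most $2\log\dim M_i$.

By data processing and the Fannes inequality, successful decoding implies
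$$I(C_1\cdots C_m;R)\ge2H(R)-o(n),\qquad I(W_1\cdots W_m;R)=o(n).\tag{9}$$
The second statement follows from the first because the global state is pure.

### A. Two senders

We first recover the rate-sum inequality underlying [4, 5, 7]. By (8),
$$2nQ_1\ge2H(A_1)-I(W_1;A_2R),\qquad2nQ_2\ge I(A_2;W_1R)-I(W_2;W_1R).$$
Add these and use the identities
$$I(A_2;W_1R)-I(W_1;A_2R)=I(A_2;R)-I(W_1;R),$$
$$I(W_2;W_1R)+I(W_1;R)=I(W_1;W_2)+I(W_1W_2;R).$$
Since $2H(A_1)+I(A_2;R)=2nF$, equation (9) gives
$$2n(Q_1+Q_2)\ge2nF-I(W_1;W_2)-o(n).\tag{10}$$
Equations (8) and (9) also give the two individual inequalities in (2).

Now apply (10) to a product $\varphi\otimes\varphi'$ in which $\varphi'$ is invariant under the exchange of $A_2'$ and $R'$. By data processing, this symmetry, and (9),
$$
\begin{aligned}
I(W_1;W_2)&\le I(W_1;A_2A_2')=I(W_1;A_2R')\\
&\le I(W_1;R')+I(W_1R';A_2)\\
&\le o(n)+I(A_1A_1'R';A_2)=o(n)+n\,I(A_1;A_2)_\varphi.
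\end{aligned}
$$
Therefore
$$S(\varphi\otimes\varphi')\ge F(\varphi)+F(\varphi')-\tfrac12I(A_1;A_2)_\varphi.\tag{11}$$

The source $\beta$ has the required symmetry. Taking $\varphi$ trivial shows that $S(\beta)\ge F(\beta)$, so its rate region is exactly (2). Exchanging the senders gives the same conclusion for $\alpha$. Finally, (11) with $\varphi=\alpha$ and $\varphi'=\beta$, together with (3), gives $S(\alpha\otimes\beta)\ge5\log d+2$. This completes the proof of Theorem II.3. ∎

### B. Many senders

We prove Theorem II.1(b) with $c=\gamma/12$ and $s_0$ from Lemma IV.2. The stated alternative defines a closed set, so it is enough to consider achievable tuples. Suppose that $Q_1+Q_2<c\,tN^{1/3}$. Put $\Sigma=Q_3+\dots+Q_m$ and $\ell=nt$. The argument has three steps.

**Step 1: Removing one sender.** Fix $i\ge3$ and let $J=\{3,\dots,m\}\setminus\{i\}$. By (9), the chain rule and (8),
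$$2\ell-o(n)\le I(C_1C_2;R)+I(C_J;R|C_1C_2)+2nQ_i.\tag{12}$$

**Step 2: The other holders of the phases.** Data processing gives
$$I(C_J;R|C_1C_2)\le I(C_J;C_1C_2R)\le I(C_J;A_1A_2R).$$
The last quantity does not involve $A_i$, so we may suppose that $A_i$ has been measured to give $\theta^n$. We are then in the setting of Lemma V.1. The chain rule and (8) give $I(C_J;\theta^n)\le2n\Sigma$, and hence
$$I(C_J;R|C_1C_2)\le\frac{2n\Sigma}m+n\log m.\tag{13}$$

**Step 3: The first two senders.** Once $A_3,\dots,A_m$ are traced out, the first two senders hold $\ell$ independent classical samples of $\mu$. On $|\Phi\rangle^{\otimes n}$, the operator $Z^{k^\ell}$ may be moved from $L$ to $R$.

Let $\rho_{x^\ell}$ be the state of $C_1R$ produced by the first encoder from $x^\ell$ and $\Phi^{\otimes n}$, without this operator. Let $\sigma_{y^\ell}$ be the state of $C_2$ produced from $y^\ell$. Write $C=C_1C_2$ and define
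$$\omega^{K^\ell CR}=\mathbb E\big[\,|k^\ell\rangle\langle k^\ell|\otimes\rho_{x^\ell}\otimes\sigma_{y^\ell}\big].$$
The actual state $\xi^{CR}$ of the protocol is $\mathcal E(\omega)$, where $\mathcal E$ reads $K^\ell$, applies $Z^{K^\ell}$ to $R$, and discards $K^\ell$.

In $\omega$, the system $R$ is independent of $X^\ell$. So (8) gives
$$I(C_1R;X^\ell)+I(C_2;Y^\ell)\le2n(Q_1+Q_2)\le\gamma N^{1/3}\ell/6.$$
Proposition IV.3, with $D_1=C_1R$ and $D_2=C_2$, yields $H(K^\ell|CR)_\omega\ge\ell/12$.

The operation $\mathcal E$ takes $2^{-\ell}\mathbb 1\otimes\omega^{CR}$ to a state that is classical on $R$ and has marginal $\xi^C$. Such a state is at most $\xi^C\otimes\mathbb 1^R$. By data processing and operator monotonicity of the logarithm,
$$\ell-H(K^\ell|CR)_\omega=D\big(\omega\,\big\|\,2^{-\ell}\mathbb 1\otimes\omega^{CR}\big)\ge D\big(\xi\,\big\|\,\xi^C\otimes\mathbb 1^R\big)=-H(R|C)_\xi.$$
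Since $H(R)=\ell$, we conclude that
$$I(C_1C_2;R)_\xi\le2\ell-\ell/12.\tag{14}$$

Substitute (13) and (14) in (12), divide by $n$, and let $n\to\infty$. Because $\log m\le t/24$, every $i\ge3$ satisfies
$$2Q_i+\frac{2\Sigma}m\ge\frac t{12}-\log m\ge\frac t{24}.$$
Summing over these $m-2$ senders gives $4\Sigma\ge(m-2)t/24$. This is the second alternative of Theorem II.1(b). ∎

## VII. Discussion

We have shown that the outer bound of [5] cannot be made even approximately tight by a better subadditive correction term. Any nonnegative bound of that kind underestimates some $m$-sender source by a factor $\Omega(m/\log m)$. The inner bound is fragile in a different way: it can be exact for two sources and fail for their product. An exact formula for the rate sum must therefore be nonadditive already for two senders.

The two effects have different origins. In Theorem II.3, each sender knows which of her registers from one source are hidden from the reference, and uses them to mask registers of the other source about which she is unsure. In Theorem II.1, entanglement between two senders lets them convey a key that would otherwise need either very long messages or a payment from everyone else.

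Several quantitative questions remain. The logarithm in Corollary II.2 arises because Buhrman's protocol spends $\Theta(\log N)$ bits on each bit of key, and we have not been able to remove it. The dimensions in (5) grow very quickly with $m$, and we have made no attempt to reduce them. Finally, we do not know whether $5/6$ is the smallest possible ratio of joint to separate cost for two-sender sources on which FQSW is optimal.
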